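\documentclass[10pt,twocolumn,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\K_{\infty}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\lrho}{\underline{\rho}}
\newcommand{\lgam}{\underline{\gamma}}

\begin{document}

\title{\huge Full Information Estimation under Bounded Disturbances:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Xie and You proved that the full information estimator (FIE) of an incrementally input/output-to-state stable system is robustly globally asymptotically stable if its cost meets two comparison assumptions and attains its infimum. We give a short proof of this result under the same hypotheses. It uses the fact that the true and the estimated trajectories lie in one sublevel set of the cost. Their theorem also asserts that the FIE converges when the disturbances are known to converge to zero. We show by counterexample that this clause is false as stated. We prove it when the true and the estimated disturbances share a vanishing envelope and a boundedness condition holds, as it does if the initial state is sought in a bounded set. Neither condition can be dropped.
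\end{abstract}

\section{Introduction}

A full information estimator (FIE) fits a system trajectory to all past measurements by minimizing a cost, and reports the endpoint of that trajectory. It is the model on which the analysis of moving-horizon estimation is usually based. Rawlings and Ji \cite{RJ} studied it for incrementally input/output-to-state stable (i-IOSS) systems with convergent disturbances, and asked when it is robustly globally asymptotically stable (RGAS) for disturbances that are only bounded.

Hu, Xie and You \cite[Theorem 1]{HXY} answered this question for a general class of costs, and a special case is treated in \cite{Ji}. Their proof bounds the errors in the initial state and in the two disturbances separately, expands each bound in the three uncertainties, and regroups the result. The gains stated later in \cite{Hu17} have the same structure. A shorter route, which bounds the error by the cost itself, was taken by Kn\"ufer and M\"uller \cite[Proposition 7]{KM}. It needs a cost built from penalties that dominate the i-IOSS gains up to a constant factor, which is not assumed in \cite{HXY}. Other later analyses \cite{Hu21,Schiller} concern time-discounted costs.

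This paper proves the RGAS statement of \cite{HXY}, with its hypotheses unchanged, in a few lines and from the definitions alone. One radius bounds all four disturbance sequences, true and estimated, and the second assumption of \cite{HXY} is evaluated at that radius. The convergence clause of the same theorem cannot be proved as stated, because it is false. We prove it under the two properties that the original argument takes for granted: the true and the estimated disturbances vanish uniformly, and the error in the estimate of some remote past state stays bounded. It was known that RGAS alone does not imply convergence \cite{ART,Hu21}, but we know of no earlier counterexample to this clause.

Section \ref{sec:FIE} sets up the estimator. Section \ref{sec:RGAS} contains the theorem, its proof and checkable conditions for convergence. Section \ref{sec:ex} gives two counterexamples, and Section \ref{sec:con} concludes.

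\section{Full Information Estimation}\label{sec:FIE}

We mostly keep the notation of \cite{HXY}. Bold letters denote sequences, $|\cdot|$ is the Euclidean norm, and $\|\bs{x}\|_{a:b}:=\max_{a\le i\le b}|x(i)|$, taken to be zero if $a>b$.

\begin{defn}
(Comparison functions) The class $\K$ consists of the continuous, strictly increasing maps of $[0,\infty)$ into itself that vanish at zero, and $\Kinf$ of its unbounded members. The class $\LL$ consists of the continuous, nonincreasing maps of $[0,\infty)$ into itself that tend to zero. We write $\beta\in\KL$ if $\beta(\cdot,t)\in\K$ and $\beta(s,\cdot)\in\LL$ for all $s,t\ge0$.
\end{defn}

The system is
\begin{equation}\label{eq:sys}
x^{+}=f(x,w),\quad y=h(x)+v,
\end{equation}
with state $x\in\mathbb{R}^{n}$, initial state $x(0)=x_{0}$, measurement $y$, and disturbances $w$ and $v$. Given a prior $\bar{x}_{0}$ and the data $y(0),\dots,y(t)$, the FIE solves
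\begin{equation}\label{eq:FIE}
\begin{aligned}
\inf\ & V_{t}(\chi(0)-\bar{x}_{0},\bs{\omega},\bs{\nu})\\
\text{subject to }& \chi^{+}=f(\chi,\omega),\quad y=h(\chi)+\nu,\\
& \chi(0)\in\mathbb{X},\quad \bs{\omega}\in\mathbb{B}_{w},\quad \bs{\nu}\in\mathbb{B}_{v}.
\end{aligned}
\end{equation}
Here $\mathbb{B}_{w}$ and $\mathbb{B}_{v}$ are sets of bounded sequences, and a finite sequence is admitted if it is an initial segment of a member. The true $x_{0}$, $\bs{w}$ and $\bs{v}$ belong to $\mathbb{X}$, $\mathbb{B}_{w}$ and $\mathbb{B}_{v}$, so the true trajectory is feasible. The estimator of \cite{HXY} has $\mathbb{X}=\mathbb{R}^{n}$. We allow any $\mathbb{X}\subseteq\mathbb{R}^{n}$, since the initial state is constrained in \cite{Hu17}.

For each $t$, choose any minimizer. Denote its states by $\hat{x}(k|t)$ and its disturbances by $\hat{\bs{w}}_{t}$ and $\hat{\bs{v}}_{t}$, and set
\[
e(k|t):=|x(k)-\hat{x}(k|t)|,\quad 0\le k\le t.
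\]

\begin{defn}
(RGAS \cite{RJ,HXY}) The FIE is RGAS if there are $\beta_{x}\in\KL$ and $\alpha_{w},\alpha_{v}\in\K$ such that
\[
e(t|t)\le\beta_{x}(|x_{0}-\bar{x}_{0}|,t)+\alpha_{w}(\|\bs{w}\|_{0:t-1})+\alpha_{v}(\|\bs{v}\|_{0:t})
\]
for every $t$, every prior, and all admissible $x_{0},\bs{w},\bs{v}$.
\end{defn}

\section{RGAS of the FIE}\label{sec:RGAS}

We recall the detectability notion and the two assumptions used in \cite{HXY}.

\begin{defn}
(i-IOSS \cite{SW,RJ}) System \eqref{eq:sys} is i-IOSS if there are $\beta\in\KL$ and $\alpha_{1},\alpha_{2}\in\K$ such that any two state sequences $\bs{x}_{1},\bs{x}_{2}$, driven by $\bs{w}_{1},\bs{w}_{2}$, satisfy for every $t$
\begin{align}
|x_{1}(t)-x_{2}(t)|\le{}&\beta(|x_{1}(0)-x_{2}(0)|,t)\nonumber\\
&+\alpha_{1}(\|\bs{w}_{1}-\bs{w}_{2}\|_{0:t-1})\nonumber\\
&+\alpha_{2}(\|h(\bs{x}_{1})-h(\bs{x}_{2})\|_{0:t}).\label{eq:ioss}
\end{align}
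\end{defn}

\begin{assumption}\label{A1}
There are $\lrho_{x},\rho_{x}\in\KL$ and $\lgam_{w},\lgam_{v},\gamma_{w},\gamma_{v}\in\Kinf$ such that, for every $t$, $\xi\in\mathbb{R}^{n}$, $\bs{\omega}\in\mathbb{B}_{w}$ and $\bs{\nu}\in\mathbb{B}_{v}$,
\begin{align*}
&\lrho_{x}(|\xi|,t)+\lgam_{w}(\|\bs{\omega}\|_{0:t-1})+\lgam_{v}(\|\bs{\nu}\|_{0:t})\le V_{t}(\xi,\bs{\omega},\bs{\nu})\\
&\qquad\le\rho_{x}(|\xi|,t)+\gamma_{w}(\|\bs{\omega}\|_{0:t-1})+\gamma_{v}(\|\bs{\nu}\|_{0:t}).
\end{align*}
\end{assumption}

\begin{assumption}\label{A2}
There are $\bar{\beta}_{x}\in\KL$ and $\bar{\alpha}_{w},\bar{\alpha}_{v}\in\K$ such that, for all $s_{x},s_{w},s_{v},t\ge0$,
\begin{align*}
&\beta\Big(s_{x}+\lgam_{x,t}^{-1}\big(\rho_{x}(s_{x},t)+\gamma_{w}(s_{w})+\gamma_{v}(s_{v})\big),t\Big)\\
&\qquad\le\bar{\beta}_{x}(s_{x},t)+\bar{\alpha}_{w}(s_{w})+\bar{\alpha}_{v}(s_{v}),
\end{align*}
where $\lgam_{x,t}:=\lrho_{x}(\cdot,t)$.
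\end{assumption}

As in \cite{HXY}, Assumption \ref{A2} presupposes that $\lgam_{x,t}^{-1}$ is defined on $[0,\infty)$. The continuity of $f$, $h$ and $V_{t}$, also assumed there, will not be needed.

\begin{thm}\label{thm:main}
(RGAS and convergence of the FIE) Let system \eqref{eq:sys} be i-IOSS, let Assumptions \ref{A1}--\ref{A2} hold, and let the infimum in \eqref{eq:FIE} be attained.

(a) The FIE is RGAS.

(b) The error $e(t|t)$ tends to zero if, in addition, the following two conditions hold.

(C1) There is a nonincreasing sequence $\delta(k)\to0$, independent of $t$, that bounds the norms of the entries at time $k$ of $\bs{w}$, $\bs{v}$, $\hat{\bs{w}}_{t}$ and $\hat{\bs{v}}_{t}$.

(C2) There are integers $0\le k_{t}\le t$ with $t-k_{t}\to\infty$ and $M:=\sup_{t}e(k_{t}|t)<\infty$.
\end{thm}

Condition (C1) holds if all members of $\mathbb{B}_{w}$ and $\mathbb{B}_{v}$ lie under one vanishing envelope. Condition (C2) holds with $k_{t}=0$ if $\mathbb{X}$ is bounded.

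\begin{proof}
Put $\alpha(r):=\alpha_{1}(2r)+\alpha_{2}(2r)$. The true and the estimated trajectories produce the same measurements, so their noise-free outputs differ by $\hat{\bs{v}}_{t}-\bs{v}$. By \eqref{eq:ioss} and time invariance, for $0\le j\le k\le t$,
\begin{equation}\label{eq:step}
e(k|t)\le\beta(e(j|t),k-j)+\alpha(r)
\end{equation}
whenever $r$ bounds $\bs{w},\hat{\bs{w}}_{t}$ at times $j,\dots,t-1$ and $\bs{v},\hat{\bs{v}}_{t}$ at times $j,\dots,t$.

(a) \emph{RGAS.} Let $\gamma:=\min\{\lgam_{w},\lgam_{v},\gamma_{w}\}\in\Kinf$. Fix $t$ and put
\[
s:=|x_{0}-\bar{x}_{0}|,\quad c:=V_{t}(x_{0}-\bar{x}_{0},\bs{w},\bs{v}),\quad r:=\gamma^{-1}(c).
\]
By optimality, both trajectories cost at most $\gamma(r)$. The lower bound in Assumption \ref{A1} then shows that $r$ bounds all four disturbance sequences, and that
\begin{equation}\label{eq:init}
e(0|t)\le s+|\hat{x}(0|t)-\bar{x}_{0}|\le s+\lgam_{x,t}^{-1}(\gamma_{w}(r)).
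\end{equation}
Assumption \ref{A2} at $(s_{x},s_{w},s_{v})=(s,r,0)$ therefore gives
\begin{equation}\label{eq:beta}
\beta(e(0|t),t)\le\bar{\beta}_{x}(s,t)+\bar{\alpha}_{w}(r).
\end{equation}
With $\kappa:=(\bar{\alpha}_{w}+\alpha)\circ\gamma^{-1}\in\K$, inequality \eqref{eq:step} from $0$ to $t$ yields
\begin{equation}\label{eq:key}
e(t|t)\le\bar{\beta}_{x}(s,t)+\kappa(c).
\end{equation}
Finally, $c$ is at most three times the largest term of the upper bound in Assumption \ref{A1}. Hence the FIE is RGAS with
\[
\beta_{x}=\bar{\beta}_{x}+\kappa(3\rho_{x}),\quad\alpha_{w}=\kappa(3\gamma_{w}),\quad\alpha_{v}=\kappa(3\gamma_{v}).
\]

(b) \emph{Convergence.} Let $m_{t}:=\lceil(k_{t}+t)/2\rceil$, so that $m_{t}\to\infty$ and $t-m_{t}\to\infty$. Applying \eqref{eq:step} from $k_{t}$ to $m_{t}$, and then from $m_{t}$ to $t$, gives
\[
e(t|t)\le\beta\big(\beta(M,0)+\alpha(\delta(0)),\,t-m_{t}\big)+\alpha(\delta(m_{t})).
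\]
Both terms tend to zero.
\end{proof}

\begin{rem}
Comparing the optimal cost with the true cost and then applying i-IOSS goes back to \cite{RJ,HXY}. Keeping the cost whole until the last step is done in \cite{KM} for the costs considered there. What carries this over to all costs of \cite{HXY} is that the lower bound of Assumption \ref{A1} is applied to the true trajectory as well, and that Assumption \ref{A2} is evaluated at the resulting radius. The separate expansions of $\bs{w}-\hat{\bs{w}}_{t}$ and $\bs{v}-\hat{\bs{v}}_{t}$, their six auxiliary gains and the regrouping all disappear. A sum is split only once, and the final bound has four terms, against eleven in \cite{HXY} and nine in \cite[Eqs. (9)--(11)]{Hu17}. We do not claim that our gains are numerically smaller.
\end{rem}

\begin{rem}
Part (b) uses the standard device of restarting the i-IOSS estimate, as does \cite{HXY}. The proof there takes the uniform decay in (C1) to follow from knowing that the disturbances converge. It then bounds $e(T|t)$, for a fixed $T$, by appeal to RGAS, which would give (C2). But RGAS controls only $e(t|t)$. Since the weight on the prior decays, $e(T|t)$ can be unbounded in $t$, as it is in Example \ref{ex1}. Thus (C1) and (C2) ask for no more than that proof uses.
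\end{rem}

Condition (C2) can be checked in advance. Given (C1), it holds in the polynomial setting of \cite[Corollary 2]{HXY}, and in the exponential setting of \cite[Corollary 3]{HXY} when the weight decays and the rate inequality is strict.

\begin{cor}\label{cor}
Let system \eqref{eq:sys} be i-IOSS, let Assumptions \ref{A1}--\ref{A2} and (C1) hold, and let the infimum in \eqref{eq:FIE} be attained. Then $e(t|t)\to0$ in each of the following cases, where all constants are positive:

a) $\mathbb{X}$ is bounded;

b) $\beta(s,t)=c_{1}s^{a_{1}}(t+1)^{-b_{1}}$;

c) $\beta(s,t)=c_{1}s^{a_{1}}b_{1}^{t}$ and $\lrho_{x}(s,t)=c_{2}s^{a_{2}}b_{2}^{t}$, with $b_{1}^{1/a_{1}}<b_{2}^{1/a_{2}}<1$.
\end{cor}

\begin{proof}
By \eqref{eq:step}, $e(k_{t}|t)\le\beta(e(0|t),k_{t})+\alpha(\delta(0))$. To verify (C2), it suffices to keep $\beta(e(0|t),k_{t})$ bounded while $t-k_{t}\to\infty$. The numbers $c$ and $r$ of the preceding proof are bounded in $t$, by (C1) and the upper bound in Assumption \ref{A1}.

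In case a), take $k_{t}=0$. In case b), take $k_{t}=\lfloor t/2\rfloor$. Then $\beta(e(0|t),k_{t})\le2^{b_{1}}\beta(e(0|t),t)$, which is bounded by \eqref{eq:beta}.

In case c), put $\lambda_{i}:=b_{i}^{1/a_{i}}$. By \eqref{eq:init}, $e(0|t)\le C\lambda_{2}^{-t}$ for a constant $C$. Choose $\theta\in(0,1)$ with $\lambda_{1}^{\theta}=\lambda_{2}$ and take $k_{t}=\lceil\theta t\rceil$. Then $\beta(e(0|t),k_{t})=c_{1}(e(0|t)\lambda_{1}^{k_{t}})^{a_{1}}\le c_{1}C^{a_{1}}$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

The convergence clause of \cite[Theorem 1]{HXY} concerns $\mathbb{X}=\mathbb{R}^{n}$ and sets $\mathbb{B}_{w},\mathbb{B}_{v}$ whose members converge to zero. Example \ref{ex1} refutes it even when that convergence is uniform. Example \ref{ex2} shows that, without uniformity, bounding $\mathbb{X}$ does not repair it.

Both examples have linear state equations that satisfy \eqref{eq:ioss} with $\beta(s,t)=2^{-t}s$, $\alpha_{1}(s)=2s$ and any $\alpha_{2}\in\K$. Both have continuous $f$, $h$ and $V_{t}$, with $U_{t}\le V_{t}\le5U_{t}$ for
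\[
U_{t}:=2^{-t}|\chi(0)-\bar{x}_{0}|+\|\bs{\omega}\|_{0:t-1}+\|\bs{\nu}\|_{0:t}.
\]
This gives Assumption \ref{A1}. Assumption \ref{A2} holds because its left side equals $6\cdot2^{-t}s_{x}+5s_{w}+5s_{v}$. In both examples we take $x_{0}=\bar{x}_{0}=0$ and $\bs{w}=0$, so the true state is always zero.

\begin{exmp}\label{ex1}
(Condition (C2) cannot be dropped.) Let $x=(z,q)$, $\mathbb{X}=\mathbb{R}^{2}$, $V_{t}=U_{t}$, and
\begin{gather*}
z^{+}=z/2+w,\qquad q^{+}=0,\\
y=z\big(q+\max\{0,1-|z|\}\big)+v.
\end{gather*}
Take $\bs{v}=(2,0,0,\dots)$, so that $\bs{y}=\bs{v}$, and
\[
\mathbb{B}_{w}=\{0\},\quad\mathbb{B}_{v}=\{(a,0,0,\dots):|a|\le2\}.
\]
Then (C1) holds. The feasible $\chi(0)$ form a nonempty closed set on which the cost is continuous and coercive, so the infimum is attained.

Let $t\ge1$. The initial state $(2^{t},2^{1-t})$ fits all the data with $\bs{\nu}=0$ and costs at most $1+2^{1-2t}<2$. A candidate with $z(0)=0$ has $\nu(0)=2$ and costs at least $2$. Every minimizer therefore has $\hat{z}(t|t)=2^{-t}\hat{z}(0|t)\ne0$. Since $\hat{q}(t|t)=0$ and $y(t)=\nu(t)=0$, the output equation forces $|\hat{z}(t|t)|\ge1$. Hence $e(t|t)\ge1$ for all $t\ge1$.

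This cost is of the form in \cite[Corollary 3]{HXY}, with $a_{1}=a_{2}=1$ and $b_{1}=b_{2}=1/2$. So equality of the two rates cannot be allowed in case c) of Corollary \ref{cor}.
\end{exmp}

\begin{exmp}\label{ex2}
(Condition (C1) cannot be dropped.) Consider the scalar system $x^{+}=x/2+w$, $y=v$, with $\bs{v}=(1,0,0,\dots)$. Let $\mathbb{B}_{w}$ and $\mathbb{B}_{v}$ consist of all sequences in $[-1,1]$ that tend to zero. Let $\mathbb{X}$ be either $\mathbb{R}$ or $[-1,1]$; in the second case (C2) holds. Define
\[
V_{t}:=U_{t}+2\,|\chi(t)-2^{-t}\bar{x}_{0}-\nu(0)|.
\]
The identity
\[
\chi(t)-2^{-t}\bar{x}_{0}=2^{-t}(\chi(0)-\bar{x}_{0})+\sum_{i=0}^{t-1}2^{i+1-t}\omega(i)
\]
shows that $V_{t}$ has the form required in \eqref{eq:FIE} and that $V_{t}\le5U_{t}$. The feasible $(\chi(0),\bs{\omega})$ form the closed set $\mathbb{X}\times[-1,1]^{t}$, so the infimum is again attained.

Every candidate has $\bs{\nu}=\bs{v}$ and thus costs at least $1+2|\chi(t)-1|$. For $t\ge1$, the candidate $\chi(0)=0$, $\bs{\omega}=(0,\dots,0,1)$ costs $2$. Every minimizer therefore has $|\hat{x}(t|t)-1|\le1/2$, and $e(t|t)\ge1/2$ for all $t\ge1$.
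\end{exmp}

\section{Conclusions}\label{sec:con}

Under the hypotheses of Hu, Xie and You, the RGAS of the FIE follows from the single estimate \eqref{eq:key}, which bounds the error by a decaying term plus a $\K$-function of the true cost. Their convergence clause fails as stated. It holds under (C1) and (C2), and in particular when the initial state is sought in a bounded set and the disturbances under a common vanishing envelope.

Neither condition can be omitted, although they need not be necessary for a given system and cost. It would be of interest to characterize the costs satisfying Assumptions \ref{A1}--\ref{A2} for which (C1) alone implies convergence.

\end{document}
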